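\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}

\title[Hardness of Approximate Containment]{Almost Polynomial ETH-Hardness of
Approximate Containment in Spectrahedra and Their Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Semidefinite criteria determine the smallest dilate of a spectrahedron
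containing a ball or a cube up to a factor that is polynomial in the input
length $N$.
We prove that an almost polynomial loss is unavoidable under standard
hypotheses.
Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm
achieves the factor $N^{1/(\log\log N)^c}$, where $c$ is a constant.
Under Gap-ETH none achieves $N^{o(1)}$, and for small $\delta>0$ the factor
$N^\delta$ requires time $N^{\Omega(1/(\delta\log^2(1/\delta)))}$.
The same conditional bounds hold for the inradius of the projected spectrahedra
$\{x\,|\,\|Ax\|_4\le1\}$, for the spectral norm of tensors of order three, and
for the $p\to q$ matrix norm with fixed rational $1<p\le2\le q<\infty$,
$p\ne q$.
For the $2\to4$ norm this improves on the factor
$\exp((\log N)^{1/2-o(1)})$ excluded under ETH by Barak et al.
The proof rests on an unconditional estimate that reads off the stability
number of a graph from the largest $q$th moment of a Gaussian multilinear form.
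\end{abstract}

\maketitle

\section{Introduction}

How hard it is to tell whether one convex set lies in another depends on the
way the two sets are described~\cite{FO,GK}.
For spectrahedra the question arose in robust optimization.
Ben-Tal and Nemirovski showed that it is intractable already when the inner set
is a ball or a cube~\cite{BN98,BN02}.
For the cube they gave a semidefinite criterion which is exact up to a dilation
by $O(\sqrt\mu)$, where $\mu$ bounds the ranks of the nonconstant coefficients
of the pencil.
Helton, Klep, McCullough, and Schweighofer found the exact worst case of that
criterion~\cite{HKMS}.
Kellner, Theobald, and Trabandt developed semidefinite criteria and hierarchies
for pairs of spectrahedra~\cite{KTT1,KTT2}.

Kellner~\cite{Kel} carried this program over to projections.
He classified the main containment problems as co-NP-hard, constructed
hierarchies of certificates, and used them to compute the circumradius of the
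TV screen $\{x\in\R^2\,|\,x_1^4+x_2^4\le1\}$.
Hardness of the exact problem says little about the quality of such
certificates.
It leaves room for an efficient criterion that loses only a small dilation
factor.
Sharp lower bounds on this factor are known when a body is given by an
oracle~\cite{ERRS}, but a pencil reveals much more than an oracle does.

Containment ratios are closely tied to operator norms; see~\cite{KSA}.
In particular, the inradius of the higher-dimensional TV screen
$\{x\,|\,\|Ax\|_4\le1\}$ is the reciprocal of the $2\to4$ norm of $A$.
Let $N$ denote the input length.
Building on work of Aaronson et al.~\cite{ABDFS} and of Harrow and
Montanaro~\cite{HM}, Barak, Brand\~ao, Harrow, Kelner, Steurer, and
Zhou~\cite{BBHKSZ} proved under the Exponential Time Hypothesis (ETH) that this
norm cannot be approximated within $\exp(\log^aN)$ in time
$\exp(\log^{1+b}N)$ when $2a+b<1$.
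Thus factors up to about $\exp(\sqrt{\log N})$ are out of reach in polynomial
time.
This is the lower bound quoted in the recent paper of Hopkins and
Tiegel~\cite{HT}, who achieve the factor $d^{1/8}$ for matrices with $d$
columns and ask for the best factor attainable in polynomial time.
Bhattiprolu et al.~\cite{BGGLT} exclude larger factors for $p\to q$ norms with
$1<p<q<\infty$ and $2\notin[p,q]$, a range which does not contain this case.

We close the gap between $\exp(\sqrt{\log N})$ and the polynomial factors,
assuming Gap-ETH, and nearly close it assuming ETH.
Our contributions are as follows.

\begin{enumerate}
\item
Let $q>2$.
To a graph with a suitable partition into $\ell$ stable sets of size $s$ we
attach a space of Gaussian multilinear forms of dimension at most $s^\ell$.
The largest $L^q$ norm on its unit sphere determines the stability number up to
a small fraction of the number of vertices (Theorem~\ref{thm:gauss}).
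This statement is unconditional.
\item
Fix rational numbers $1<p\le2\le q<\infty$ with $p\neq q$.
Under Gap-ETH, the $p\to q$ norm has no polynomial-time
$N^{o(1)}$-approximation, and for small $\delta>0$ the factor $N^\delta$
requires time $N^{\Omega(1/(\delta\log^2(1/\delta)))}$.
Under ETH, it has no polynomial-time $N^{1/(\log\log N)^c}$-approximation for
some constant $c$, and the condition $2a+b<1$ above can be weakened to $a+b<1$
(Theorem~\ref{thm:norm}).
\item
Under the same hypotheses, the same bounds hold for containment of a ball in a
TV screen, of a ball or a cube in a spectrahedron, and of a projected
spectraplex in a ball (Theorem~\ref{thm:contain}).
They also hold for the spectral norm of tensors of order three and for the
positivity threshold of a linear map (Corollary~\ref{cor:tensor}).
\end{enumerate}

We do not prove NP-hardness of approximation, and we do not obtain a single
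exponent $\delta>0$ that defeats all polynomial-time algorithms.

Several ideas in the construction have a history.
The encoding of stable sets by forms on the sphere goes back to
Nesterov~\cite{Nes}.
The fourth moment of a multilinear form in complex Gaussians is, up to scaling,
the acceptance probability of the product test of~\cite{HM}, and our
perturbation of the covariance plays the part of the uniformity test
in~\cite{ABDFS}.
The balance between size and gap is that of birthday repetition~\cite{MR}, with
which Manurangsi~\cite{Man} proved bounds of the same shape for Densest
$k$-Subgraph.
What is new is the analysis.
Instead of proving a constant gap and taking tensor powers, we study an
extremal tensor directly and obtain an exponential gap in one step.

Section~\ref{sec:prelim} fixes the computational model and collects two
embedding lemmas.
Section~\ref{sec:gauss} contains the Gaussian estimate.
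We turn it into a reduction for matrix norms in Section~\ref{sec:norm} and
pass to containment problems in Section~\ref{sec:contain}.

\section{Preliminaries}\label{sec:prelim}

We write $\sym^k$ for the real symmetric $k\times k$ matrices, $|x|$ for the
Euclidean norm, $\B^d$ for its unit ball, and $[\ell]=\{1,\dots,\ell\}$.
Logarithms are natural.
A \emph{monic pencil} $B(x)=I_k+\sum_{i=1}^dx_iB_i$ with $B_i\in\sym^k$ defines
the \emph{spectrahedron} $S_B=\{x\in\R^d\,|\,B(x)\succeq0\}$.
The \emph{spectraplex} is $\T^k=\{X\in\sym^k\,|\,X\succeq0,\ \tr X=1\}$.
If $K$ is compact and $L$ is a closed convex neighborhood of the origin, their
\emph{containment ratio} is
\[
  \rho(K,L)=\inf\{r>0\,|\,K\subseteq rL\}.
\]

Let $A\in\R^{k\times d}$ have rows $a_1,\dots,a_k$.
We put $\|A\|_{p\to q}=\max\{\|Ax\|_q\,|\,\|x\|_p\le1\}$ and call
$T_A=\{x\in\R^d\,|\,\|Ax\|_4\le1\}$ the \emph{TV screen} of $A$.
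It is a projected spectrahedron, since $x\in T_A$ holds exactly if some
$y\in\R^k$ satisfies
\[
  \begin{bmatrix}1&y^T\\y&I_k\end{bmatrix}\oplus\bigoplus_{i=1}^k
  \begin{bmatrix}1&\langle a_i,x\rangle\\\langle a_i,x\rangle&y_i\end{bmatrix}
  \succeq0 .
\]

\subsection{Complexity of Approximate Containment}

All input data are rational, and $N$ is the length of their binary encoding.
An \emph{$f(N)$-approximation} of a nonnegative quantity $\rho$ is an algorithm
whose output lies in $[\rho,f(N)\rho]$.
We speak of deterministic algorithms throughout.
As our reductions are deterministic, the randomized versions of the hypotheses
give the same bounds for randomized algorithms.

A 3-CNF formula with $m$ clauses is \emph{$\gamma$-unsatisfiable} if every
assignment violates at least $\gamma m$ clauses.
The two hypotheses are used in the following form.

\smallskip
\noindent\textbf{ETH}~\cite{IP,IPZ}.
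For some $c_*>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be
decided in time $O(2^{c_*m})$.

\smallskip
\noindent\textbf{Gap-ETH}~\cite{Din16,MR}.
For some $c_*,\gamma>0$, satisfiable and $\gamma$-unsatisfiable 3-CNF formulas
with $m$ clauses cannot be distinguished in time $O(2^{c_*m})$.

\smallskip
All our lower bounds come from reductions of one type.

\begin{defn}\label{def:gap}
A quantity $\rho$ \emph{has gap reductions} if for every $\gamma\in(0,1)$ there
are constants $c,C>0$ and an algorithm with the following property.
Given a 3-CNF formula $\varphi$ with $m$ clauses and an integer
$2\le s\le\sqrt m$, it computes in time at most $s^{Cm/s}$ an instance
$\mathcal I$ and a rational $r>0$ such that
\begin{align*}
  \varphi\text{ satisfiable}&\ \Longrightarrow\
  \rho(\mathcal I)\ge r\exp(cm/s^2-C),\\
  \varphi\text{ $\gamma$-unsatisfiable}&\ \Longrightarrow\
  \rho(\mathcal I)\le r .
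\end{align*}
\end{defn}

This property passes from $\rho$ to $\rho'$ whenever one can compute in
polynomial time, from an instance of $\rho$, an instance of $\rho'$ and a
rational $\lambda>0$ such that $\rho'$ agrees with $\lambda\rho^k$ up to
constant factors.
Here $k$ is a fixed positive integer.

\begin{prop}\label{prop:consequences}
If $\rho$ has gap reductions, then the following statements hold.
\begin{enumerate}
\item
Assume Gap-ETH.
There is $c'>0$ such that, for all sufficiently small $\delta>0$, no
$O(N^\delta)$-approximation of $\rho$ runs in time
$O(N^{c'/(\delta\log^2(1/\delta))})$.
In particular, no $N^{o(1)}$-approximation runs in polynomial time.
\item
Assume ETH.
There is $c'>0$ such that no $N^{1/(\log\log N)^{c'}}$-approximation of $\rho$
runs in polynomial time.
\item
Assume ETH, and let $a,b>0$ with $a+b<1$.
No $\exp(\log^aN)$-approximation of $\rho$ runs in time $\exp(\log^{1+b}N)$.
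\end{enumerate}
\end{prop}

\begin{proof}
The instance $\mathcal I$ has length at most $N_0=s^{Cm/s}$.
The factors $f$ in the statement are increasing for large $N$.
If $m/s^2\to\infty$ and
\begin{equation}\label{eq:separate}
  \log f(N_0)\le\frac{cm}{2s^2}+O(1),
\end{equation}
then for large $m$ an $f(N)$-approximation separates the two cases of
Definition~\ref{def:gap}.

(1): Let $c_1=\min\{1,c/(2C)\}$ and
$s=\lfloor c_1/(\delta\log(1/\delta))\rfloor$.
For small $\delta$ we have $2\le s\le1/\delta$, so $s\log s\le c_1/\delta$.
This gives~\eqref{eq:separate}.
Moreover $\log N_0\le(2C/c_1)\,\delta\log^2(1/\delta)\,m$.
If $c'$ is small enough, the reduction and the approximation together run in
time $O(2^{c_*m})$, contrary to Gap-ETH.

For the other parts we use Dinur's quasi-linear PCP theorem~\cite{Din07}.
For some constants $\gamma,\kappa>0$, it transforms in polynomial time a 3-CNF
formula with $m_0$ clauses into one with $m=O(m_0\log^\kappa m_0)$ clauses.
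Satisfiable formulas remain satisfiable, and the others become
$\gamma$-unsatisfiable.
Repeating all clauses equally often, we may assume $m\ge m_0$.
Hence under ETH the two cases cannot be separated in time
$\exp(o(m/\log^\kappa m))$.

(2): Take $s=\lceil\log^{\kappa+1}m\rceil$ and $c'=\kappa+2$.
Then $\log N_0=o(m/\log^\kappa m)$ and $\log\log N_0\sim\log m$.
Since $s\log s=o(\log^{c'}m)$, condition~\eqref{eq:separate} holds.

(3): Choose a rational $\sigma\in(0,\frac12)$ with
$b<\sigma/(1-\sigma)<1-a$, and take $s=\lceil m^\sigma\rceil$.
Then $\log N_0=m^{1-\sigma+o(1)}$.
The inequality $a(1-\sigma)<1-2\sigma$ gives~\eqref{eq:separate}, and
$(1+b)(1-\sigma)<1$ gives the required running time.
\end{proof}

\subsection{Euclidean Subspaces of \texorpdfstring{$\ell_q$}{lq}}

The next two lemmas are standard.
The first is fast and has constant distortion, while the second is slow and
almost isometric.

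\begin{lemma}\label{lem:signs}
Fix $1\le a<\infty$.
In time polynomial in $d$ one can compute
$\sigma^1,\dots,\sigma^n\in\{\pm1\}^d$ such that
$(\frac1n\sum_i|\langle\sigma^i,w\rangle|^a)^{1/a}$ agrees with $|w|$ for all
$w\in\R^d$, up to factors depending only on $a$.
\end{lemma}

\begin{proof}
Fix an even integer $k\ge\max\{a,4\}$ and list the points of a $k$-wise
independent uniform sample space of polynomial size~\cite{ABI}.
For a random point $\sigma$, the variable $\xi=\langle\sigma,w\rangle$ has
$\E\xi^2=|w|^2$, $\E\xi^4\le3|w|^4$, and $\E\xi^k\le k^{k/2}|w|^k$.
H\"older's inequality gives $\E|\xi|\ge|w|/\sqrt3$, and the $a$th moment lies
between the first and the $k$th.
\end{proof}

\begin{lemma}\label{lem:embed}
Fix a rational $q>2$.
Given integers $s,K\ge2$, one can compute in time $(sK)^{O(s)}$ a rational
matrix $U$ with $(sK)^{O(1)}$ rows and entries of length $O(\log(sK))$ such
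that
\[
  |v|\le\|Uv\|_q\le e^{1/K}|v|\qquad\text{for all }v\in\R^s .
\]
\end{lemma}

\begin{proof}
Let $\Delta=(sK)^{-k}$ for a large integer $k$ depending on $q$.
Let $X$ consist of the points of $(\Delta/s)\Z^s$ with norm in $[1-\Delta,1]$.
It has $(sK)^{O(s)}$ elements, and every unit vector is within $\Delta$ of one
of them.
For $\theta,v\in X$ let $F(\theta,v)\in[0,1]$ be a rational number within
$\Delta$ of $|\langle\theta,v\rangle|^q$.
Note that the latter function is $q$-Lipschitz in each argument on the unit
ball.

For a unit vector $v$, the mean of $|\langle\theta,v\rangle|^q$ over the sphere
does not depend on $v$ and is at least $s^{-q/2}$.
Rounding the uniform measure to $X$ therefore yields a probability vector $w$
on $X$ and a number $\mu\ge s^{-\lceil q\rceil}$ with
\[
  \Big|\sum_{\theta\in X}w_\theta F(\theta,v)-\mu\Big|\le(2q+1)\Delta
  \qquad\text{for all }v\in X .
\]
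Such a pair $(w,\mu)$ can be found by linear programming.
By Hoeffding's inequality, a sample $\theta_1,\dots,\theta_n$ from $w$ of size
$n=O(\Delta^{-2}\log|X|)$ is likely to reproduce all these averages up to
$\Delta$.
The method of conditional probabilities~\cite{Rag} finds such a sample in time
polynomial in $|X|$ and $n$.
Then $\frac1n\sum_i|\langle\theta_i,v\rangle|^q=\mu+O(\Delta)$ for all unit
vectors $v$.
As rows of $U$ take the $\theta_i$, multiplied by a rational approximation of
$e^{1/(2K)}(n\mu)^{-1/q}$.
\end{proof}

\section{A Gaussian Formulation of the Stable Set Problem}\label{sec:gauss}

Throughout this section $q>2$ is a fixed real number and $h=q/2$.
Let $G$ be a graph with stability number $\alpha(G)$.
We assume that its vertices are partitioned into \emph{classes}
$V_1,\dots,V_\ell$ such that
\begin{equation}\label{eq:classes}
  \text{each $V_j$ is stable, has $s\ge2$ elements, and contains an isolated
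  vertex.}
\end{equation}

For $0<t\le1$ put
\[
  u=s^{-1/2}(1,\dots,1)^T\in\R^s,\qquad\Sigma=I_s+t\,uu^T .
\]
Let $m_q$ be the $L^q$ norm of a standard normal variable.
Let $z_j\in\R^{V_j}$, $j\in[\ell]$, be independent centered Gaussian vectors
with covariance $\Sigma/m_q^2$, so that
\begin{equation}\label{eq:oneclass}
  \|\langle v,z_j\rangle\|_{L^q}^2=v^T\Sigma v\qquad\text{for all }v\in\R^{V_j}.
\end{equation}
For $J\subseteq[\ell]$ let $V_J=\prod_{j\in J}V_j$.
A tensor $g\in\R^{V_J}$ defines the random variable
\[
  \wh g=\sum_{x\in V_J}g(x)\prod_{j\in J}z_j(x_j).
\]
We call $x\in V_J$ a \emph{stable transversal} if its entries are pairwise
nonadjacent.
Let $W_J\subseteq\R^{V_J}$ be the space of tensors supported on stable
transversals, and define
\[
  M=\max\left\{\|\wh g\|_{L^q}^2\ \middle|\ g\in W_{[\ell]},\ |g|=1\right\}.
\]

\begin{thm}\label{thm:gauss}
There is a constant $C_0$ depending only on $q>2$ with the following property.
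If $G$ satisfies~\eqref{eq:classes}, $0<\eps\le1$, and $0<t\le\eps^5/s$, then
\[
  \Big|\log M-\frac ts\,\alpha(G)\Big|\le C_0\,\eps\,t\,\ell .
\]
\end{thm}

Thus $(s/t)\log M$ equals $\alpha(G)$ up to $C_0\eps$ times the number of
vertices.
The mechanism is as follows.
For $t=0$ all unit product tensors have the largest possible norm.
The term $t\,uu^T$ slightly favors those whose factors are spread over many
vertices.
A tensor in $W_{[\ell]}$ that spreads over adjacent vertices cannot be a
product, and for small $t$ this costs more than it gains.
The restriction on $t$ has the right order in $s$.

\begin{ex}
Let $\ell=2$, and let $G$ be a matching between $s-1$ vertices of $V_1$ and
$s-1$ vertices of $V_2$.
Then $\alpha(G)=s+1$.
The unit tensor $g$ that is constant on the stable transversals satisfies
$\langle g,u\otimes u\rangle^2\ge1-1/s$.
Taking the conditional expectation of $\wh g$ given $\langle u,z_1\rangle$ and
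$\langle u,z_2\rangle$ shows that $M\ge(1-1/s)(1+t)^2$.
For $1/s\ll t\ll1$ this makes $\log M$ about $2t$, whereas $t\alpha(G)/s$ is
about $t$.
\end{ex}

For $g\in\R^{V_J}$, $j\in J$, and $a\in V_j$, let
$g_a\in\R^{V_{J\setminus\{j\}}}$ be the slice of $g$ with $x_j=a$.
Slices of elements of $W_J$ lie in $W_{J\setminus\{j\}}$.
We have $\wh g=\langle v,z_j\rangle$ with $v=(\wh{g_a})_{a\in V_j}$ independent
of $z_j$.
Hence~\eqref{eq:oneclass} gives
\begin{equation}\label{eq:slice}
  \|\wh g\|_{L^q}^2=\|v^T\Sigma v\|_{L^h}.
\end{equation}
Part (2) of the next lemma is the familiar multiplicativity of hypercontractive
norms; compare~\cite{Bec}.

\begin{lemma}\label{lem:minkowski}
Let $J\subseteq[\ell]$.
\begin{enumerate}
\item
For $g_1,\dots,g_n\in W_J$ we have
$\|\sum_i\wh{g_i}^{\,2}\|_{L^h}\le M\sum_i|g_i|^2$.
\item
Let $D_j$, $j\in J$, be real diagonal matrices and $D=\bigotimes_{j\in J}D_j$.
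For $g_1,\dots,g_n\in\R^{V_J}$ we have
\[
  \Big\|\sum_i\wh{Dg_i}^{\,2}\Big\|_{L^h}
  \le\prod_{j\in J}\lambda_{\max}(D_j\Sigma D_j)\cdot\sum_i|g_i|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the triangle inequality in $L^h$ it suffices to treat a single tensor $g$.

(1): Extend $g$ to an element of $W_{[\ell]}$ by placing an isolated vertex in
every position $j\notin J$.
This preserves $|g|$ and multiplies $\|\wh g\|_{L^q}^2$ by
$(1+t/s)^{\ell-|J|}\ge1$.

(2): We use induction on $|J|$, the case $J=\emptyset$ being trivial.
Pick $j\in J$, let $D'$ be the tensor product of the other factors, and put
$v=(\wh{D'g_a})_{a\in V_j}$.
By~\eqref{eq:slice},
\[
  \|\wh{Dg}\|_{L^q}^2=\|v^TD_j\Sigma D_jv\|_{L^h}
  \le\lambda_{\max}(D_j\Sigma D_j)\,\Big\|\sum_av_a^2\Big\|_{L^h}.
\]
The induction hypothesis bounds the last factor.
\end{proof}

An edge of $G$ forces a coefficient to vanish.
The following inequality measures what a vanishing coefficient costs.

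\begin{lemma}\label{lem:zero}
There is $c_0\in(0,1)$ depending only on $q$ such that the following holds.
Let $z$ be one of the vectors $z_j$, let $Q\in\sym^s$ be positive semidefinite,
and let $v\in\R^s$ have a coordinate $v_b=0$.
Then
\[
  \E\left[\langle v,z\rangle^2(z^TQz)^{h-1}\right]
  \le(1+t)\,|v|^2\,\big((1+t)\tr Q-c_0Q_{bb}\big)^{h-1}.
\]
\end{lemma}

\begin{proof}
Write $z=\Sigma^{1/2}y$.
The coordinates of $y$ are independent and satisfy $\|y_i^2\|_{L^h}=1$.
Since $L^h$ is strictly convex,
\[
  \beta:=\big\|\tfrac1h\,y_1^2+(1-\tfrac1h)\,y_2^2\big\|_{L^h}<1 .
\]
We claim that every unit vector $e$ and every $P\succeq0$ of trace one satisfy
\begin{equation}\label{eq:isotropic}
  \E\left[\langle e,y\rangle^2(y^TPy)^{h-1}\right]\le1-(1-\beta)(1-e^TPe).
\end{equation}
By rotation invariance we may take $P$ diagonal, with entries $\lambda_k$.
Put $Z=\sum_k\lambda_ky_k^2$.
The arithmetic-geometric mean inequality gives
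\[
  y_i^2Z^{h-1}\le
  \Big(\sum_k\lambda_k\big(\tfrac1h\,y_i^2+(1-\tfrac1h)\,y_k^2\big)\Big)^h .
\]
The inner bracket has $L^h$ norm $1$ for $k=i$ and $\beta$ otherwise.
Therefore
\[
  \E[y_i^2Z^{h-1}]\le\big(\lambda_i+\beta(1-\lambda_i)\big)^h
  \le1-(1-\beta)(1-\lambda_i).
\]
Multiply by $e_i^2$ and sum over $i$.
The mixed terms $\E[y_iy_kZ^{h-1}]$ vanish by symmetry,
and~\eqref{eq:isotropic} follows.

Now let $v\ne0$ and $Q\ne0$, the other cases being trivial.
Put $T=\tr(\Sigma Q)$, $P=\Sigma^{1/2}Q\Sigma^{1/2}/T$, and
$e=\Sigma^{1/2}v/|\Sigma^{1/2}v|$.
Let $w$ be the $b$th column of $\Sigma^{-1/2}$.
It has norm at most one and is orthogonal to $e$, because $v_b=0$.
Hence $1-e^TPe\ge w^TPw=Q_{bb}/T$.
With $c_0=(1-\beta)/h$, the expectation in the lemma is at most
\[
  (v^T\Sigma v)\,T^{h-1}\,(1-hc_0Q_{bb}/T)
  \le(v^T\Sigma v)\,(T-c_0Q_{bb})^{h-1}.
\]
Here we used $1-hx\le(1-x)^h\le(1-x)^{h-1}$ for $x\in[0,1]$.
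It remains to note that $\Sigma\preceq(1+t)I_s$.
\end{proof}

From now on let $g\in W_{[\ell]}$ be a unit tensor with
$\|\wh g\|_{L^q}^2=M$.
The squares $g(x)^2$ form a probability distribution on stable transversals.
For a vertex $a$ let $\nu(a)=|g_a|^2$ be its marginal probability, so that
$\sum_{a\in V_j}\nu(a)=1$ for each $j$.
Let $\nu^+(a)$ be the largest value of $\nu$ on a neighbor of $a$, and
$\nu^+(a)=0$ if $a$ is isolated.

\begin{lemma}\label{lem:neighbors}
There is $C_1$ depending only on $q$ such that
$\sum_{a\in V_j}\nu(a)\nu^+(a)\le C_1t$ for every $j\in[\ell]$.
\end{lemma}

\begin{proof}
Put $\Phi=\sum_{a\in V_j}\wh{g_a}^{\,2}$.
By~\eqref{eq:slice},
\begin{equation}\label{eq:expand}
  M^h\le(1+t)^h\,\E\Phi^h
  =(1+t)^h\sum_{a\in V_j}\E\big[\wh{g_a}^{\,2}\,\Phi^{h-1}\big].
\end{equation}
We show that each $a\in V_j$ satisfies
\begin{equation}\label{eq:term}
  \E\big[\wh{g_a}^{\,2}\,\Phi^{h-1}\big]
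  \le(1+t)\,M^h\,\nu(a)\,\big(1+t-c_0\nu^+(a)\big)^{h-1}.
\end{equation}
If $a$ is isolated, H\"older's inequality and Lemma~\ref{lem:minkowski}(1)
bound the left side by $M^h\nu(a)$, which suffices.

Otherwise choose a neighbor $b$ with $\nu(b)=\nu^+(a)$.
It lies in a class $V_k$ with $k\ne j$.
For $a'\in V_j$ and $b'\in V_k$ let $g_{a'b'}$ be the slice of $g$ with
$x_j=a'$ and $x_k=b'$.
The random matrix $R=(\wh{g_{a'b'}})_{a',b'}$ is independent of $z_k$.
If $v$ is its row with index $a$, then
\[
  \wh{g_a}=\langle v,z_k\rangle,\qquad\Phi=z_k^TR^TR\,z_k .
\]
Moreover $v_b=0$, because no stable transversal contains both $a$ and $b$.
Applying Lemma~\ref{lem:zero} conditionally on $R$, we bound the left side
of~\eqref{eq:term} by $(1+t)\,\E[XY^{h-1}]$, where
\[
  X=\sum_{b'}\wh{g_{ab'}}^{\,2},\qquad
  Y=\sum_{a',b'}\big(1+t-c_0\mathbf 1_{b'=b}\big)\,\wh{g_{a'b'}}^{\,2}.
\]
All coefficients in $Y$ are positive.
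So Lemma~\ref{lem:minkowski}(1) gives $\|X\|_{L^h}\le M\nu(a)$ and
$\|Y\|_{L^h}\le M(1+t-c_0\nu(b))$.
H\"older's inequality now proves~\eqref{eq:term}.

Insert~\eqref{eq:term} into~\eqref{eq:expand} and divide by $M^h$.
Since $t\le1$ and $(1-x)^{h-1}\le1-\min\{1,h-1\}\,x$ on $[0,1]$, we obtain
\[
  1-qt\le(1+t)^{-q}
  \le1-\frac{c_0\min\{1,h-1\}}2\sum_{a\in V_j}\nu(a)\nu^+(a).\qedhere
\]
\end{proof}

So the vertices of large probability form an almost stable set.
The last lemma allows us to discard all other vertices when we estimate $M$.

\begin{lemma}\label{lem:damp}
Let $H$ be a set of vertices and $\theta>0$.
Let $D_j$ be the diagonal matrix with entry $1$ on $V_j\cap H$ and entry
$e^{-\theta/2}$ on $V_j\setminus H$.
Then
\[
  \log M\le\sum_{j=1}^\ell\log\lambda_{\max}(D_j\Sigma D_j)
  +\theta\sum_{a\notin H}\nu(a).
\]
\end{lemma}

\begin{proof}
Let $\psi(x)$ be the number of entries of $x\in V_{[\ell]}$ outside $H$.
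For complex $\zeta$ put $g_\zeta(x)=g(x)e^{-\zeta\psi(x)/2}$.
The map $\zeta\mapsto\wh{g_\zeta}$ is an entire function with values in complex
$L^q$, and it is bounded on vertical strips.
Let $\delta>0$ and $\Lambda=\prod_j\lambda_{\max}(D_j\Sigma D_j)$.
The two parts of Lemma~\ref{lem:minkowski}, applied to real and imaginary
parts, give
\begin{align*}
  \|\wh{g_\zeta}\|_{L^q}^2&\le M\sum_xg(x)^2e^{\delta\psi(x)}
  &&\text{if }\operatorname{Re}\zeta=-\delta,\\
  \|\wh{g_\zeta}\|_{L^q}^2&\le\Lambda
  &&\text{if }\operatorname{Re}\zeta=\theta .
\end{align*}
At $\zeta=0$ the left side equals $M$.
Hadamard's three lines theorem yields
\[
  M^{\theta+\delta}\le
  \Big(M\sum_xg(x)^2e^{\delta\psi(x)}\Big)^{\theta}\Lambda^{\delta}.
\]
Cancel $M^\theta$, take logarithms, divide by $\delta$, and let $\delta\to0$.
This gives $\log M\le\log\Lambda+\theta\sum_xg(x)^2\psi(x)$, and the last sum
is $\sum_{a\notin H}\nu(a)$.
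\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For the lower bound let $S$ be a maximum stable set.
It contains all isolated vertices, so it meets every class.
Let $v_j$ be the normalized indicator vector of $S\cap V_j$.
Then $\bigotimes_jv_j$ is a unit tensor in $W_{[\ell]}$, and
by~\eqref{eq:oneclass} and independence
\[
  \log M\ge\sum_{j=1}^\ell\log\Big(1+\frac{t\,|S\cap V_j|}s\Big)
  \ge\frac ts\,\alpha(G)-\frac{t^2\ell}2\ge\frac ts\,\alpha(G)-\eps t\ell .
\]

For the upper bound let $H=\{a\,|\,\nu(a)\ge\eps^2/s\}$.
By Lemma~\ref{lem:neighbors}, each class contains at most
$C_1ts^2/\eps^4\le C_1\eps s$ vertices of $H$ that have a neighbor in $H$.
The remaining vertices of $H$ form a stable set.
Thus
\begin{equation}\label{eq:heavy}
  |H|\le\alpha(G)+C_1\eps s\ell,\qquad\sum_{a\notin H}\nu(a)\le\eps^2\ell .
\end{equation}
We apply Lemma~\ref{lem:damp} with $\theta=t/\eps\le1$.
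Put $\eta_j=|H\cap V_j|/s$.
For a unit vector $v\in\R^{V_j}$ and $y=\sum_{a\notin H}v_a^2$ we have
\[
  |D_jv|^2=1-(1-e^{-\theta})y\le1-\frac{\theta y}2,\qquad
  \langle u,D_jv\rangle^2\le(\sqrt{\eta_j}+\sqrt y)^2\le\eta_j+3\sqrt y .
\]
Since $3t\sqrt y-\theta y/2\le9t^2/(2\theta)\le5\eps t$, it follows that
$\lambda_{\max}(D_j\Sigma D_j)\le1+t\eta_j+5\eps t$.
Lemma~\ref{lem:damp} and~\eqref{eq:heavy} now give
\[
  \log M\le\frac ts\,|H|+5\eps t\ell+\eps t\ell
  \le\frac ts\,\alpha(G)+(C_1+6)\,\eps t\ell .\qedhere
\]
\end{proof}

\section{A Gap Reduction for Hypercontractive Norms}\label{sec:norm}

We now replace the Gaussian vectors by finitely many rational ones and apply
Theorem~\ref{thm:gauss} to the graph of a formula.

\begin{thm}\label{thm:norm}
Fix rational numbers $1<p\le2\le q<\infty$ with $p\ne q$.
The norm $\|A\|_{p\to q}$ of a rational matrix has gap reductions.
Hence it satisfies part \textup{(1)} of Proposition~\ref{prop:consequences}
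under Gap-ETH, and parts \textup{(2)} and \textup{(3)} under ETH.
\end{thm}

\begin{proof}
We first treat $p=2<q$.
Fix $\gamma\in(0,1)$ and a rational $\eps\in(0,1]$ with
$13(C_0+2)\eps\le\gamma/4$.
Let $\varphi$ be a 3-CNF formula with $m$ clauses and let $2\le s\le\sqrt m$.

\emph{The graph.}
Take one vertex for each occurrence of a literal.
Join two occurrences if they lie in the same clause or are opposite literals.
The stability number of this graph is the largest number
$\operatorname{val}(\varphi)$ of clauses that can be satisfied simultaneously.
Sorting the occurrences by their sign and their position in the clause gives a
partition into six stable sets.
Split these into at most $3m/(s-1)+6\le12m/s$ parts of size at most $s-1$.
Add empty parts until there are $\ell=\lceil12m/s\rceil$ of them, and fill each
part up to size $s$ with new isolated vertices.
The resulting graph $G$ satisfies~\eqref{eq:classes}, and
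\[
  s\le\ell\le13m/s,\qquad\alpha(G)=n_0+\operatorname{val}(\varphi),
\]
where $n_0$ is the number of added vertices.

\emph{The matrix.}
Let $\tau=\eps^5/(3s)$ and $t=2\tau+\tau^2$.
Then $2\tau\le t\le\eps^5/s$, and the matrix $\Sigma^{1/2}=I_s+\tau uu^T$ is
rational.
Take $U$ from Lemma~\ref{lem:embed} with $K=\lceil1/(\eps t)\rceil=O(s)$, and
put $A_0=U\Sigma^{1/2}$.
By~\eqref{eq:oneclass},
\begin{equation}\label{eq:compare}
  \|\langle v,z_j\rangle\|_{L^q}\le\|A_0v\|_q
  \le e^{\eps t}\,\|\langle v,z_j\rangle\|_{L^q}\qquad\text{for all }v\in\R^s .
\end{equation}
Let $A$ consist of those columns of $A_0^{\otimes\ell}$ that are indexed by
stable transversals.
It has $s^{O(\ell)}$ entries of length $O(\ell\log s)$.
Since $s\le\ell$, it can be computed in time $s^{O(\ell)}=s^{O(m/s)}$.

The $q$th powers of $\|\wh g\|_{L^q}$ and $\|A_0^{\otimes\ell}g\|_q$ integrate
the same function of $\ell$ vectors, namely the $q$th power of the absolute
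value of the multilinear form $g$.
In the first case each vector is Gaussian, and in the second it runs through
the rows of $A_0$.
By Fubini's theorem we can exchange the measures one at a time,
applying~\eqref{eq:compare} with the other vectors fixed.
This shows $M\le\|A\|_{2\to q}^2\le e^{2\eps t\ell}M$.

\emph{The gap.}
Theorem~\ref{thm:gauss} and the choice of $\eps$ give
\[
  \Big|2\log\|A\|_{2\to q}
  -\frac ts\big(n_0+\operatorname{val}(\varphi)\big)\Big|
  \le(C_0+2)\,\eps t\ell\le\frac ts\cdot\frac{\gamma m}4 .
\]
Put $r_0=\exp\big(\frac t{2s}(n_0+m-\frac34\gamma m)\big)$.
If $\varphi$ is $\gamma$-unsatisfiable, then $\|A\|_{2\to q}\le r_0$.
If $\varphi$ is satisfiable, then
\[
  \|A\|_{2\to q}\ge r_0\exp\Big(\frac{\gamma tm}{4s}\Big)
  \ge r_0\exp\Big(\frac{\gamma\eps^5}6\cdot\frac m{s^2}\Big).
\]
Any rational $r\in[r_0,2r_0]$ meets the requirements of
Definition~\ref{def:gap}.

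\emph{The other exponents.}
Let $p'$ and $q'$ be the conjugate exponents.
The case $p<2=q$ follows from $\|A^T\|_{p\to2}=\|A\|_{2\to p'}$.
For $p<2<q$, let $A$ have $d$ columns, and let $F$ be the $n\times d$ matrix
whose rows are the vectors of Lemma~\ref{lem:signs} for the exponent $p'$.
Up to constant factors, $\|AF^T\|_{p\to q}=\|FA^T\|_{q'\to p'}$ agrees with
$n^{1/p'}\|A^T\|_{q'\to2}=n^{1/p'}\|A\|_{2\to q}$.
The observation after Definition~\ref{def:gap} completes the proof.
\end{proof}

Hopkins and Tiegel~\cite[Observation 1.2]{HT} note, using~\cite{HNW}, that the
sum of squares hierarchy needs $k/\operatorname{polylog}k$ rounds to
approximate the $2\to4$ norm within $d^{1/k}$.
Under Gap-ETH, Theorem~\ref{thm:norm} imposes the corresponding running time on
every algorithm.

\section{Lower Bounds for Containment Problems}\label{sec:contain}

\subsection{Balls, Cubes, and Projected Spectraplexes}

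The case $p=2$, $q=4$ of Theorem~\ref{thm:norm} already governs containment
problems in which one of the two sets is a ball or a cube.

\begin{thm}\label{thm:contain}
Each of the following containment ratios has gap reductions:
\begin{enumerate}
\item
$\rho(\B^d,T_A)$ for the TV screen of a given matrix $A$;
\item
$\rho(\B^d,S_B)$ for a given monic pencil $B$;
\item
$\rho([-1,1]^d,S_B)$ for a given monic pencil $B$;
\item
$\rho(\pi(\T^k),\B^d)$ for a given linear map $\pi:\sym^k\to\R^d$.
\end{enumerate}
In \textup{(2)} and \textup{(3)} one may require $S_B=-S_B$.
Hence each of these ratios satisfies part \textup{(1)} of
Proposition~\ref{prop:consequences} under Gap-ETH, and parts \textup{(2)} and
\textup{(3)} under ETH.
\end{thm}

\begin{proof}
Let $A\in\Q^{k\times d}$ have rows $a_i$, and put $\omega=\|A\|_{2\to4}$.
We express each ratio through $\omega$ and use the observation after
Definition~\ref{def:gap}.

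(1): By definition, $\rho(\B^d,T_A)=\omega$.

(2): For $y\in\R^k$ let $L(y)=\sum_iy_ia_ia_i^T$ and
$B(y)=(I_d+L(y))\oplus(I_d-L(y))$.
Then $S_B$ is the set on which $L(y)$ has operator norm at most one.
Consequently
\begin{equation}\label{eq:trilinear}
  \rho(\B^k,S_B)=\max_{|y|=|x|=1}\Big|\sum_iy_i\langle a_i,x\rangle^2\Big|
  =\omega^2 .
\end{equation}

(3): Take $\sigma^1,\dots,\sigma^n\in\{\pm1\}^k$ from Lemma~\ref{lem:signs}
with exponent $1$, and let $\Gamma\xi=\frac1n\sum_i\xi_i\sigma^i$.
The zonotope $\Gamma([-1,1]^n)$ has support function
$\frac1n\sum_i|\langle\sigma^i,w\rangle|$.
It therefore lies between two constant multiples of $\B^k$.
For the monic pencil $B'(\xi)=B(\Gamma\xi)$, the ratio
$\rho([-1,1]^n,S_{B'})$ agrees with $\omega^2$ up to constant factors.

(4): Let $\pi(X)=(a_i^TXa_i)_{i\in[k]}$ for $X\in\sym^d$.
The convex function $|\pi(X)|$ attains its maximum over $\T^d$ at a matrix
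$xx^T$ with $|x|=1$.
Thus $\rho(\pi(\T^d),\B^k)=\omega^2$.
\end{proof}

The dimension, the matrix size, and the ranks of the coefficients are all at
most $N$.
So the bounds also apply to factors expressed in these parameters.
For instance, under Gap-ETH no polynomial-time method for the matrix cube
problem can replace the factor $O(\sqrt\mu)$ of Ben-Tal and Nemirovski by
$\mu^{o(1)}$.
The polyhedral counterparts of (2)--(4), with a diagonal pencil or with a
simplex in place of the spectraplex, are solved by inspecting the facets or
vertices one at a time.

\subsection{Tensors and Positive Linear Maps}

Containment of spectrahedra can be phrased as positivity of a linear
map~\cite{HKM,KTT2,Kel}.
For a completely positive map $\Psi:\sym^d\to\sym^d$, define its
\emph{positivity threshold} as the least $\lambda$ for which
$X\mapsto\lambda\tr(X)I_d-\Psi(X)$ is positive.
It equals the maximum of $y^T\Psi(xx^T)y$ over unit vectors $x$ and $y$, which
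is the real form of the best separable state problem of~\cite{HM}.
The \emph{spectral norm} of a tensor of order three is the maximum of the
associated trilinear form over triples of unit vectors.

\begin{cor}\label{cor:tensor}
The spectral norm of a rational tensor of order three and the positivity
threshold of a rational completely positive map have gap reductions.
Hence both satisfy part \textup{(1)} of Proposition~\ref{prop:consequences}
under Gap-ETH, and parts \textup{(2)} and \textup{(3)} under ETH.
\end{cor}

\begin{proof}
Keep the notation of the previous proof.
The trilinear form $x^TL(y)x'$ has spectral norm $\omega^2$
by~\eqref{eq:trilinear}.
The map $\Psi(X)=\sum_i(a_ia_i^T)X(a_ia_i^T)$ is completely positive, and
$y^T\Psi(xx^T)y=\sum_i\langle a_i,x\rangle^2\langle a_i,y\rangle^2$.
By the Cauchy--Schwarz inequality its threshold is $\omega^4$.
\end{proof}

It remains open whether, for every fixed $\delta>0$, these quantities can be
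approximated within $N^\delta$ in polynomial time; see~\cite{HT} for the
$2\to4$ norm.
If they can, then under Gap-ETH the degree of the polynomial has to grow almost
linearly in $1/\delta$.

\end{document}
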